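# Incremental Learning Can Beat the Square Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental scheme considered by Koiran and Shawe-Taylor [11] builds a network by choosing one hidden unit at a time and averaging the units chosen. Its known error bound, $O(n^{-1/2})$ after $n$ stages, is that of random sampling. This paper proves faster rates for the same scheme.

For inputs uniform on the unit sphere of $\mathbb R^d$, and a smooth target of variation norm less than one, the error is $O(n^{-1/2-1/(2d+2)})$ with sigmoid units and $O(n^{-1/2-1/(d+4)})$ with rectifiers, provided each stage is solved to within $n^{-3}$. The same argument shows that kernel herding on a sphere or torus has error $o(n^{-1/2})$, for every continuous invariant kernel with positive eigenvalues and every positive continuous target density. The gain is a power of $n$ for Sobolev kernels and Hölder densities.

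With one input, increasing threshold units and exact stages, we obtain the optimal order $\sqrt{\log n}/n$, for every input distribution and every nondecreasing target with values in $[0,1]$. We also show that Kritzinger's greedy sequence has star discrepancy of optimal order.

## 1 Introduction

One way of avoiding the difficulty of training a large network is to train a single unit at a time. Jones [8] and Barron [3] showed that this gives error $O(n^{-1/2})$ with $n$ units, for any target in the convex hull of the units. Darken et al. [7] showed that the output weights need not be optimised: it is enough to average the units. Koiran [10] extended the bound to targets outside the hull, and Koiran and Shawe-Taylor [11, Section 4] based a practical heuristic on this version of the scheme.

The bound $O(n^{-1/2})$ is also what one obtains by sampling units at random from a representation of the target. Better networks exist. Makovoz [13] obtained error $O(n^{-1/2-1/(2d)})$ for sigmoid units with $d$ inputs, and Siegel and Xu [16] showed that the orthogonal greedy algorithm, which recomputes every output weight at every stage, achieves such rates. It is natural to ask whether the simple averaging scheme also does better than sampling.

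This question has arisen in two other settings. When the units are kernel functions, the scheme is the *kernel herding* of Chen, Welling and Smola [6]. They proved a rate $O(1/n)$ under an interior point condition, but Bach, Lacoste-Julien and Obozinski [2] showed that the condition fails for continuous kernels of infinite rank on compact sets. This left the guarantee at $O(n^{-1/2})$, although faster convergence is observed.

In discrepancy theory, the scheme produces the greedy sequences of Kritzinger [12] on the interval and of Bilyk et al. [5] on the sphere. Both appear numerically to be about as uniform as possible, while the proved bound on their $L^2$ discrepancy is $O(n^{-1/2})$. Steinerberger [17] went below the square root on the interval, for an integrated discrepancy and for infinitely many $n$. We know of no earlier improvement in the norm being minimised for these two sequences, or for sigmoid networks.

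The results of this paper are as follows.

1. Suppose that the set of units is invariant under a smoothing operation. Then a greedy choice also keeps the high frequency part of the residual small, although the algorithm never looks at that part separately (Theorem 3.1).

2. For uniform inputs on the sphere and regular targets of variation norm less than one, this improves the rate for sigmoid and rectifier networks by a power of $n$ (Theorem 3.2). Without regularity the square root rate can be sharp (Theorem 3.4).

3. Kernel herding beats the square root rate on spheres and tori, for continuous invariant kernels with positive eigenvalues and positive continuous densities (Theorem 3.5). This includes the greedy sequences of [5].

4. With one input, a nondecreasing target and increasing threshold units, a different argument gives the optimal rate for the exact scheme. It also shows that the first $n$ terms of Kritzinger's sequence have star discrepancy at most $(\ln(n+1)+3)/n$ (Theorem 4.1).

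Section 2 fixes the notation. Section 3 contains the first three results and Section 4 the last. The final section lists what remains open.

## 2 Definitions

Let $G$ be a set of *units* in the unit ball of a real Hilbert space $H$. Any other bound on their norms reduces to this case by scaling. The *target* $f$ belongs to the closed convex hull $co(G)$. Given $g_1,g_2,\ldots\in G$, put

$$f_n=\frac1n\sum_{i=1}^n g_i,\qquad R_n=\sum_{i=1}^n(g_i-f)=n(f_n-f),\qquad R_0=0 .$$

The *incremental scheme* chooses $g_n$ so that

$$\|f_n-f\|^2\le\inf_{g\in G}\Big\|\frac{n-1}{n}f_{n-1}+\frac1n g-f\Big\|^2+\frac1{n^3}. \tag{1}$$

This is the scheme of [11, Theorem 4.1], except that the tolerance allowed there is of order $n^{-2}$. We call the scheme *exact* if every $g_n$ attains the infimum.

After multiplication by $n^2$, condition (1) becomes the case $\lambda=1$ of

$$2\langle R_{n-1},g_n\rangle+\lambda\|g_n-f\|^2\le 2\langle R_{n-1},g\rangle+\lambda\|g-f\|^2+\frac1n\quad\text{for all }g\in G. \tag{2}$$

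The case $\lambda=0$ is the conditional gradient form of herding [2]. A sequence is *greedy* if it satisfies (2) with $\lambda=0$ or with $\lambda=1$. Ties may be broken in any way.

For $R\in H$, define

$$h(R)=\sup_{g\in G}\langle R,f-g\rangle .$$

This is nonnegative because $f\in co(G)$. The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $n$ or on the smoothing parameter $\epsilon$ introduced below.

## 3 Learning with several inputs

### 3.1 The smoothing argument

The classical analysis compares $g_n$ with a unit drawn from a representation of the target. We also compare it with a slightly displaced copy of itself.

Let $U$ be a random orthogonal operator on $H$ such that $U(G)=G$, and such that $U$ and $U^{-1}$ have the same distribution. The operator $S=\mathbb E\,U$ is self-adjoint, and the quadratic form

$$\Phi(R)=\langle R,(I-S)R\rangle=\tfrac12\,\mathbb E\|UR-R\|^2$$

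is nonnegative. It is a version of the noise sensitivity used by Klivans, O'Donnell and Servedio [9] to bound the high frequencies of threshold functions. Here it serves as a second potential function for the algorithm.

**Theorem 3.1** *Let $\omega,\Lambda\ge0$. Suppose that for all $g\in G$ and all $R$ in the linear span of $G-f$,*

*(a) $\Phi(g)\le\omega$;*

*(b) $\langle R,Sf-f\rangle\le\omega\, h(R)$;*

*(c) $\langle R,SR\rangle\le\frac12\|R\|^2+\Lambda\, h(R)^2$.*

*Then every greedy sequence satisfies*

$$\|R_n\|^2\le 22\,\omega n+13\Lambda+2\ln n+7\qquad(n\ge1).$$

**Proof.** We have $\|g-f\|\le2$ for all $g\in G$. Hence (2) gives

$$\|R_i\|^2-\|R_{i-1}\|^2=2\langle R_{i-1},g_i-f\rangle+\|g_i-f\|^2\le 5-2h(R_{i-1}). \tag{3}$$

Summing over $i$, we obtain

$$\sum_{i=0}^{n-1}h(R_i)\le \frac{5n}{2}. \tag{4}$$

By (a) and convexity, $\Phi(f)\le\omega$. The Cauchy–Schwarz inequality for $\Phi$ then gives

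$$|\langle f,(I-S)g_i\rangle|\le\omega,\qquad \Phi(g_i-f)\le4\omega .$$

Now apply (2) with $g=Ug_i$ and take expectations. Since $\|Ug_i\|=\|g_i\|$, the result is

$$2\langle R_{i-1},(I-S)g_i\rangle\le2\lambda\langle f,(I-S)g_i\rangle+\frac1i\le2\omega+\frac1i .$$

Together with (b), this yields

$$\begin{aligned}\Phi(R_i)-\Phi(R_{i-1})&=2\langle R_{i-1},(I-S)g_i\rangle+2\langle R_{i-1},Sf-f\rangle+\Phi(g_i-f)\\&\le6\omega+2\omega\, h(R_{i-1})+\frac1i .\end{aligned}$$

It follows from (4) that

$$\Phi(R_m)\le11\,\omega n+1+\ln n\qquad\text{for all }m\le n. \tag{5}$$

Let $m$ be the largest index below $n$ with $h(R_m)\le5/2$. Such an index exists because $R_0=0$. By (3), the squared norm increases by at most $5$ at stage $m+1$, and decreases at stages $m+2,\ldots,n$. Thus $\|R_n\|^2\le\|R_m\|^2+5$. Finally, (c) gives

$$\|R_m\|^2=\Phi(R_m)+\langle R_m,SR_m\rangle\le\Phi(R_m)+\tfrac12\|R_m\|^2+\tfrac{25}{4}\Lambda ,$$

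and the result follows from (5). $\square$

The algorithm does not depend on $U$. We are therefore free to use a different amount of smoothing for each $n$.

### 3.2 Networks on the sphere

Let $d\ge2$, and let $H$ be the $L^2$ space of the uniform probability measure on the unit sphere of $\mathbb R^d$. We consider two types of unit, indexed by $\tau$.

- *Sigmoid units* ($\tau=0$) are the functions $A\,\sigma(w\cdot x-\theta)$ with $w\in\mathbb R^d$ and $\theta\in\mathbb R$. Here $\sigma:\mathbb R\to[-1,1]$ is any fixed nondecreasing, nonconstant function. The logistic function, the threshold function and the linear bounded sigmoid of [11] are examples.
- *Rectifier units* ($\tau=1$) are the functions $\frac A2\max(0,w\cdot x-\theta)$ with $|w|=1$ and $|\theta|\le1$.

The multiplier $A$ may range over $[-1,1]$ or just over $\{-1,1\}$. In the second case all output weights of the network have the same absolute value. Put

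$$\|R\|_*=\sup_{g\in G}\langle R,g\rangle,\qquad V(u)=\sup\{\langle R,u\rangle:\|R\|_*\le1\}.$$

Then $V$ is the usual variation norm, whose unit ball is $co(G)$.

For a rotation $Q$, write

$$\delta_Qf=f\circ Q+f\circ Q^{-1}-2f .$$

For $0<\alpha\le2$, we call $f$ *$\alpha$-regular* if $V(\delta_Qf)\le C\|Q-I\|^\alpha$ for all $Q$, where the norm on the right is the operator norm. We call $f$ *$0$-regular* if $V(\delta_Qf)\to0$ as $Q\to I$.

**Theorem 3.2** *Let the inputs be uniform on the sphere, let $V(f)<1$, and consider any greedy sequence of units of type $\tau$. If $f$ is $0$-regular, then $\|f_n-f\|=o(n^{-1/2})$. If $f$ is $\alpha$-regular with $0<\alpha\le\tau+1$, then*

$$\|f_n-f\|\le C\,n^{-\frac12-\frac{\alpha}{2(d+2\tau+\alpha)}}.$$

*Every function in the Sobolev space of order $d/2+\tau+\alpha$ has finite variation norm and is $\alpha$-regular.*

Taking $\alpha=\tau+1$ gives the two rates in the abstract. For a target of finite variation norm, the condition $V(f)<1$ can always be met by choosing a large enough bound on the output weights and rescaling.

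We first show that $\|R\|_*$ controls the low frequencies of $R$. Let $R^{(j)}$ denote the projection of $R$ on the spherical harmonics of degree $j$.

**Lemma 3.3** *For all $R\in H$,*

$$\sum_{j\ge0}(1+j)^{-d-2\tau}\|R^{(j)}\|^2\le C\|R\|_*^2 .$$

**Proof.** Let $\phi_0$ be the indicator of $[0,\infty)$, and let $\phi_1(t)=\max(0,t)$. For $|w|=1$ and $|\theta|\le1$, put

$$Y(w,\theta)=\int R(x)\,\phi_\tau(w\cdot x-\theta)\,dx .$$

We have $|Y|\le C\|R\|_*$. This is immediate for rectifiers. For sigmoids, let $a<b$ be the limits of $\sigma$ at $\mp\infty$. The constant $a$ and the function $a+(b-a)\phi_0(w\cdot x-\theta)$ are both limits of units in $H$, which gives the bound.

Let $P_{j,d}$ be the Gegenbauer polynomial of degree $j$ for dimension $d$, normalised by $P_{j,d}(1)=1$. The Funk–Hecke formula [1] states that $Y(\cdot,\theta)=\sum_j m_j(\theta)R^{(j)}$, where

$$m_j(\theta)=c_d\int_{-1}^1\phi_\tau(t-\theta)P_{j,d}(t)(1-t^2)^{(d-3)/2}\,dt .$$

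Thus $\sum_jm_j(\theta)^2\|R^{(j)}\|^2\le C\|R\|_*^2$ for each $\theta$, and it suffices to prove

$$\int_{-1}^1m_j(\theta)^2\,d\theta\ge c\,(1+j)^{-d-2\tau}. \tag{6}$$

The derivative of $m_j$ of order $\tau+1$ is not identically zero. The integral is therefore positive, and we need only consider large $j$. Rodrigues' formula gives

$$\frac{d}{dt}\Big[(1-t^2)^{(d-1)/2}P_{j-1,d+2}(t)\Big]=-(d-1)(1-t^2)^{(d-3)/2}P_{j,d}(t).$$

Using this $\tau+1$ times, we find that for $j>\tau$,

$$m_j(\theta)=c_{d,\tau}(1-\theta^2)^{(d-1)/2+\tau}P_{j-\tau-1,\,d+2\tau+2}(\theta).$$

By Darboux's formula [19, Theorem 8.21.8], with $\gamma=(D-2)/2$,

$$P_{i,D}(\cos\varphi)=i^{-\gamma}\Big[a_D(\varphi)\cos\big((i+\gamma)\varphi-\gamma\pi/2\big)+O(1/i)\Big]$$

uniformly for $\pi/3\le\varphi\le2\pi/3$, where $a_D$ is positive and continuous. For $D=d+2\tau+2$ we have $2\gamma=d+2\tau$. Squaring and integrating over this range proves (6). $\square$

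**Proof of Theorem 3.2.** Fix $0<\epsilon\le1$. The Laplacian of the sphere is $\Delta=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$. Let $Q$ be the position at time $\epsilon^2$ of the Brownian motion on $SO(d)$ generated by the same sum of squares, and put $UR=R\circ Q$. Then $U$ is orthogonal, preserves $G$, and has the same distribution as $U^{-1}$.

The operator $S=e^{\epsilon^2\Delta}$ multiplies harmonics of degree $j$ by $e^{-\epsilon^2j(j+d-2)}$. The case $j=1$ shows that $\mathbb E\,Q=e^{-(d-1)\epsilon^2}I$, so

$$\mathbb E\|Q-I\|^2\le\mathbb E\,(2d-2\operatorname{tr}Q)\le2d^2\epsilon^2. \tag{7}$$

Since $G=-G$, we also have

$$h(R)=\|R\|_*+\langle R,f\rangle\ge(1-V(f))\,\|R\|_* . \tag{8}$$

We now check the three conditions of Theorem 3.1.

(a) For a rectifier, $\|g\circ Q-g\|\le\|Q-I\|$. For a sigmoid, the superlevel sets of $g$ are spherical caps. If exactly one of $x$ and $Qx$ lies in a given cap, then $x$ is within angular distance $\frac\pi2\|Q-I\|$ of its boundary. This event has probability at most $C\|Q-I\|$. Integrating over the levels gives

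$$\|g\circ Q-g\|^2\le2\int|g\circ Q-g|\le C\|Q-I\| .$$

In both cases (7) yields $\Phi(g)\le C\epsilon^{\tau+1}$.

(b) We have $Sf-f=\frac12\mathbb E\,\delta_Qf$. By (8),

$$\langle R,Sf-f\rangle\le C\,h(R)\,\mathbb E\,V(\delta_Qf).$$

If $f$ is $\alpha$-regular, the expectation is $O(\epsilon^\alpha)$ by (7). If $f$ is $0$-regular, it tends to zero with $\epsilon$, because $V(\delta_Qf)\le4$ and $Q\to I$ in probability.

(c) By Lemma 3.3 and (8),

$$\langle R,SR\rangle\le C\|R\|_*^2\,\sup_j\,(1+j)^{d+2\tau}e^{-\epsilon^2j^2}\le C\epsilon^{-d-2\tau}h(R)^2 .$$

If $f$ is $0$-regular, Theorem 3.1 therefore applies with $\omega$ arbitrarily small and $\Lambda$ finite. Hence $\|R_n\|^2/n\to0$. If $f$ is $\alpha$-regular, it gives

$$\|R_n\|^2\le C\big(n\epsilon^\alpha+\epsilon^{-d-2\tau}+\ln n\big),$$

and the choice $\epsilon=n^{-1/(d+2\tau+\alpha)}$ proves the stated rate.

For the last assertion, Lemma 3.3 and the Cauchy–Schwarz inequality give

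$$V(u)^2\le C\sum_j(1+j)^{d+2\tau}\|u^{(j)}\|^2 .$$

A rotation $Q$ acts on harmonics of degree $j$ with eigenvalues $e^{i\varphi}$, where $|\varphi|\le\frac\pi2j\|Q-I\|$. On these harmonics $\delta_Q$ therefore has norm at most

$$\min\big(4,Cj^2\|Q-I\|^2\big)\le C\,(j\|Q-I\|)^\alpha .$$

It remains to take $u=f$ and $u=\delta_Qf$. $\square$

Note that $0$-regularity is a weak requirement. It holds whenever $f$ is an integral of the functions $\phi_\tau(w\cdot x-\theta)$ against an integrable density in $(w,\theta)$, since rotations act continuously on $L^1$.

### 3.3 Irregular targets

The rates of [13, 16] hold uniformly over the convex hull. The next result shows that the incremental scheme has no such uniform improvement, so some condition on the target is needed.

**Theorem 3.4** *Let $d\ge3$, and let $G$ consist of the indicators of spherical caps multiplied by constants in $[-1,1]$. For every $n$ there is a target with $V(f)\le1/2$ on which the exact incremental scheme has error $\|f_n-f\|\ge c\,n^{-1/2}$. The constant $c$ depends only on $d$.*

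**Proof.** Let $Z=\{x:0\le x_1<t\}$ be a band of measure $b\le1/4$, and let $f=\frac14\mathbf 1_Z$. Since $\mathbf 1_Z$ is the difference of two cap indicators, $V(f)\le1/2$.

A cap of angular radius $r$ has measure at least $cr^{d-1}$. It contains a fraction at most $Cr^{d-2}$ of each section of $Z$ on which $x_1$ is constant. Since $d-2\ge(d-1)/2$, there is a constant $C_0\ge1$ with

$$|\langle g,\mathbf 1_Z\rangle|\le C_0\,b\,\|g\|\qquad\text{for all }g\in G. \tag{9}$$

At stage $i$ the units $sg_i$, $0\le s\le1$, are all available, so optimality implies $\langle R_i,g_i\rangle\le0$. Therefore

$$\|R_i\|^2+\|g_i\|^2\le\|R_i-g_i\|^2=\|R_{i-1}-f\|^2 .$$

This gives $\|R_i\|\le i\|f\|$, and then

$$\sum_{i=1}^n\|g_i\|^2\le\sum_{i=1}^n\big(\|R_{i-1}-f\|^2-\|R_{i-1}\|^2\big)\le\sum_{i=1}^n(2i-1)\|f\|^2=n^2\|f\|^2 .$$

Using (9), the Cauchy–Schwarz inequality and $\|f\|=\sqrt b/4$, we obtain

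$$\langle f_n,f\rangle\le C_0\sqrt{nb}\,\|f\|^2 .$$

Take $b=1/(4C_0^2n)$. Then $\langle f-f_n,f\rangle\ge\|f\|^2/2$, and so $\|f_n-f\|\ge\|f\|/2=1/(16C_0\sqrt n)$. $\square$

### 3.4 Kernel herding

Let $X$ be a sphere or a torus of dimension $m\ge1$, with its uniform probability measure. We regard the torus as a product of $m$ circles in $\mathbb R^{2m}$, so that its translations are also rotations $Q$.

Let $K$ be a continuous positive semidefinite kernel, invariant under these rotations, with $K(x,x)=1$. There is an orthonormal basis $(e_i)$ of $L^2(X)$ consisting of common eigenfunctions of $-\Delta$ and of the integral operator of $K$. Denote the respective eigenvalues by $\ell_i$ and $\kappa_i$.

Take $H$ to be the reproducing kernel Hilbert space of $K$. Given a probability density $\mu$, put

$$G=\{K(\cdot,x):x\in X\},\qquad f=\int K(\cdot,x)\,\mu(x)\,dx .$$

A greedy sequence is then a sequence of herding points, and $\|f_n-f\|$ is its maximum mean discrepancy from $\mu$.

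**Theorem 3.5** *Suppose that every $\kappa_i$ is positive, and that $\mu$ is continuous and positive. Then every greedy sequence has $\|f_n-f\|=o(n^{-1/2})$. Suppose in addition that, for some $s>0$ and $0<\alpha\le2$,*

$$\kappa_i\ge c(1+\ell_i)^{-s},\qquad 1-K(x,y)\le C|x-y|^\alpha,\qquad \|\delta_Q\mu\|_\infty\le C\|Q-I\|^\alpha .$$

*Then*

$$\|f_n-f\|\le C\,n^{-\frac12-\frac{\alpha}{2(2s+m+\alpha)}} .$$

**Proof.** Choose $Q$ as in Section 3.2, independently on each circle in the case of the torus, and put $UR=R\circ Q$. By the invariance of $K$, this operator is orthogonal on $H$ and preserves $G$. Again $S=e^{\epsilon^2\Delta}$ and $\mathbb E\|Q-I\|^2\le C\epsilon^2$.

Let $R$ lie in the span of $G-f$. Put $W=R-\min R$ and $\mu_0=\min\mu$. The reproducing property gives

$$h(R)=\int W\mu\ge\mu_0\|W\|_{L^1}.$$

For conditions (a) and (b), we have

$$\Phi(K(\cdot,x))=1-\mathbb E\,K(x,Qx),\qquad \langle R,Sf-f\rangle=\int W\,(S\mu-\mu)\le\frac{\|S\mu-\mu\|_\infty}{\mu_0}\,h(R).$$

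Both conditions therefore hold with some $\omega$ that tends to zero with $\epsilon$. Under the additional assumptions, $\omega=O(\epsilon^\alpha)$.

For condition (c), write $\hat R_i=\int Re_i$, so that $\|R\|^2=\sum_i\hat R_i^2/\kappa_i$. The coefficient of the constant eigenfunction vanishes, because $\int K(x,y)\,dx$ does not depend on $y$. With $J=\{i:0<\ell_i\le\epsilon^{-2}\}$, it follows that

$$\langle R,SR\rangle\le\tfrac12\|R\|^2+\sum_{i\in J}\hat R_i^2/\kappa_i .$$

For $i\in J$ we have $\hat R_i=\int We_i$. By invariance, $\sum_{i\in J}e_i(x)^2=|J|$ for every $x$. Minkowski's inequality now gives $\sum_{i\in J}\hat R_i^2\le|J|\,\|W\|_{L^1}^2$. Hence (c) holds with the finite value

$$\Lambda=\mu_0^{-2}\,|J|\,\max_{i\in J}\kappa_i^{-1},$$

taken to be zero if $J$ is empty. The first assertion follows from Theorem 3.1. Under the additional assumptions $\Lambda=O(\epsilon^{-m-2s})$, and we take $\epsilon=n^{-1/(2s+m+\alpha)}$. $\square$

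**Corollary 1** *Choose points on the unit sphere of $\mathbb R^d$, $d\ge2$, so that each maximises the sum of its Euclidean distances to the preceding ones. The $L^2$ spherical cap discrepancy of the first $n$ points is $O(n^{-1/2-1/(4d)})$.*

**Proof.** As in Stolarsky's identity [18], take

$$K(x,y)=\int_{-1}^1\!\int\phi_0(w\cdot x-\theta)\,\phi_0(w\cdot y-\theta)\,dw\,d\theta=1-c\,|x-y|$$

and $\mu=1$. The points form a greedy sequence, and $\|f_n-f\|$ is their cap discrepancy. The eigenvalue of $K$ in degree $j$ is the integral in (6) with $\tau=0$. Theorem 3.5 applies with $2s=d$, $m=d-1$ and $\alpha=1$. $\square$

By Beck's theorem [4], every set of $n$ points has cap discrepancy at least $c\,n^{-1/2-1/(2d-2)}$. The gain in Corollary 1 thus has the right order as a function of $d$.

## 4 Learning with one input

Let $\nu$ be any probability measure on $\mathbb R$, for example the empirical measure of a training set, and let $H=L^2(\nu)$. Let $G$ consist of the increasing threshold units, that is, the indicators of the half-lines $(\theta,\infty)$ and $[\theta,\infty)$, together with the constants $0$ and $1$.

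**Theorem 4.1** *There is an absolute constant $C$ such that, for every $\nu$ and every nondecreasing $f:\mathbb R\to[0,1]$, the exact incremental scheme satisfies*

$$\|f_n-f\|\le C\,\frac{\sqrt{\ln(n+1)}}{n}.$$

*If $\nu$ is uniform on $[0,1]$ and $f(x)=x$ there, then also*

$$\sup_{0\le x\le1}|f_n(x)-x|\le\frac{\ln(n+1)+3}{n}.$$

In the second case the thresholds form Kritzinger's sequence [12], and the two errors are its $L^2$ discrepancy and its star discrepancy. For every sequence in $[0,1]$, the former exceeds $c\sqrt{\ln n}/n$ infinitely often [14], and the latter exceeds $c\ln n/n$ infinitely often [15]. Both orders are therefore optimal among all rules for adding equally weighted threshold units.

### 4.1 An invariant of the scheme

We first reduce to the case where $\nu$ is uniform on $[0,1]$. Composition with the quantile function of $\nu$ preserves norms and monotonicity. It sends $G$ to the steps $\mathbf 1_{x>\theta}$, $0\le\theta\le1$, except for those with $\theta$ inside an interval corresponding to an atom of $\nu$. On such an interval the target and all the units are constant. The objective

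$$\|R_n-f+\mathbf 1_{x>\theta}\|^2=\|R_n-f\|^2+2\int_\theta^1\big(R_n-f+\tfrac12\big)$$

is then affine in $\theta$ on that interval. The missing thresholds make no difference to its minimum, which completes the reduction.

Put

$$D_n=R_n-f+\tfrac12,\qquad \Psi_n(y)=\int_0^yD_n .$$

By the formula above, the next threshold $\theta$ maximises $\Psi_n$ on $[0,1]$. The update is

$$\Psi_{n+1}(y)=\Psi_n(y)+\max(0,y-\theta)-\int_0^yf . \tag{10}$$

Each stage thus adds a concave function, and a convex corner located at a maximum. We show that these corners cannot take $\Psi_n$ far from being concave.

For $a\le y\le b$ with $a<b$, write $p=y-a$ and $q=b-y$, and define

$$E_n(a,y,b)=\frac{q\,\Psi_n(a)+p\,\Psi_n(b)}{p+q}-\Psi_n(y).$$

This is the height of a chord above the graph. We compare it with the entropy function

$$\beta(p,q)=(p+q)\ln(p+q)-p\ln p-q\ln q ,$$

where $0\ln0=0$. This function is symmetric, nonnegative and nondecreasing in each variable. For $q>0$ it satisfies

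$$\frac{\partial\beta}{\partial q}=\ln\Big(1+\frac pq\Big)\ge\frac p{p+q},\qquad \frac{\beta(p,q)}q\le1+\ln\Big(1+\frac pq\Big). \tag{11}$$

**Lemma 4.2** *For every $n\ge0$ and every such triple in $[0,1]$, we have $E_n(a,y,b)\le\beta(p,q)$.*

**Proof.** We use induction on $n$. The function $\Psi_0$ is concave, so $E_0\le0$. The last term of (10) is concave and cannot increase $E$. If $\theta\notin(a,b)$, the middle term is affine on $[a,b]$, and the induction step is immediate.

Suppose that $\theta\in(a,b)$ and $\theta\ge y$. The middle term contributes $p(b-\theta)/(p+q)$. Since $\theta$ maximises $\Psi_n$, the chord from $a$ to $\theta$ lies on or above the chord from $a$ to $b$ throughout $[a,\theta]$. Hence $E_n(a,y,b)\le E_n(a,y,\theta)$, and

$$E_{n+1}(a,y,b)\le\beta(p,\theta-y)+\frac{p(b-\theta)}{p+q}\le\beta(p,q).$$

The last inequality follows by integrating the first part of (11) from $\theta-y$ to $q$.

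The case $\theta<y$ is symmetric, because $\max(0,x-\theta)$ and $\max(0,\theta-x)$ differ by an affine function of $x$. $\square$

Write $\bar D_n[y,b]$ for the mean of $D_n$ over $[y,b]$. Then

$$E_n(a,y,b)=\frac{pq}{p+q}\big(\bar D_n[y,b]-\bar D_n[a,y]\big).$$

For $p,q>0$, Lemma 4.2 and (11) therefore give

$$\bar D_n[y,b]-\bar D_n[a,y]\le2+\ln\Big(1+\frac pq\Big)+\ln\Big(1+\frac qp\Big). \tag{12}$$

We also need to bound a single mean.

**Lemma 4.3** *For every $n\ge0$ and $0\le y<b\le1$,*

$$-2-\ln\frac{1-y}{b-y}\le\bar D_n[y,b]\le2+\ln\frac b{b-y}.$$

**Proof.** Let $q=b-y$. We show by induction that, for all $y\le b$,

$$\Psi_n(b)-\Psi_n(y)\le q+\beta(y,q). \tag{13}$$

This holds for $n=0$ because $D_0\le1/2$. Since $f\ge0$, the last term of (10) cannot increase the left side. There are three cases for the middle term.

- If $\theta\ge b$, it contributes nothing.
- If $y\le\theta<b$, it contributes $b-\theta$. By maximality and induction,
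$$\Psi_n(b)-\Psi_n(y)\le\Psi_n(\theta)-\Psi_n(y)\le\theta-y+\beta(y,q).$$
- If $\theta<y$, it contributes $q$. Since $\Psi_n(\theta)\ge\Psi_n(b)$, Lemma 4.2 gives
$$\Psi_n(b)-\Psi_n(y)\le E_n(\theta,y,b)\le\beta(y,q).$$

This proves (13), and the upper bound follows from (11).

For the lower bound, apply the transformation $u(x)\mapsto1-u(1-x)$ to the target and to every unit. This produces another run of the exact scheme, in which $D_n(x)$ is replaced by $-D_n(1-x)$. $\square$

### 4.2 Analysis of the error

**Proof of Theorem 4.1.** We begin with the uniform bound. When $f(x)=x$, the function $D_n(x)+(n+1)x$ is nondecreasing. Put $q=1/(n+1)$. For $x\le1-q$, Lemma 4.3 gives

$$R_n(x)\le D_n(x)+\tfrac12\le\bar D_n[x,x+q]+1\le\ln(n+1)+3 .$$

For $x>1-q$ we have $R_n(x)\le n(1-x)\le1$. The lower bound on $R_n$ follows from the transformation used in Lemma 4.3.

Now let $f$ be an arbitrary nondecreasing target. Divide $[0,1]$ into $M$ equal cells, and let $d_1,\ldots,d_M$ be the means of $D_n$ on them. Lemma 4.3 gives $d_1\le2$ and $d_M\ge-2$. Moreover,

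$$d_j-d_i\le6+2\ln(j-i)\qquad(i<j). \tag{14}$$

For adjacent cells this follows directly from (12). Otherwise, apply (12) twice, passing through the mean over the union of the intervening cells.

Thus the means can rise only slowly. Since $d_M-d_1\ge-4$, large falls must be rare. Suppose that $d_i-d_{i+1}\ge t$ for $r\ge1$ indices $i$. These falls cut the sequence into $r+1$ blocks. Applying (14) within each block and using the concavity of the logarithm, we obtain

$$-4\le d_M-d_1\le(r+1)\Big(6+2\ln\frac M{r+1}\Big)-rt .$$

Hence $t\le16+4\ln(M/r)$, that is, $r\le Me^{4-t/4}$. Each rise between adjacent cells is at most $6$, so

$$\sum_{i<M}(d_{i+1}-d_i)^2\le36M+\int_0^\infty2t\,Me^{4-t/4}\,dt\le CM \tag{15}$$

with an absolute constant $C$.

Let $\Pi_l$ be the orthogonal projection on the functions that are constant on each of $2^l$ equal cells. By (15),

$$\|\Pi_lD_n-\Pi_{l-1}D_n\|^2\le C\qquad(l\ge1),$$

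and Lemma 4.3 gives $\|\Pi_0D_n\|\le2$. The total variation of $D_n$ is at most $2n+1$, which implies

$$\|D_n-\Pi_lD_n\|^2\le2^{-l}(2n+1)^2 .$$

Take $l=\lceil2\log_2(2n+1)\rceil$. By orthogonality, $\|D_n\|^2\le4+Cl+1$. Since $\|R_n\|\le\|D_n\|+1/2$, the theorem follows. $\square$

The theorem does not extend to the convex hull of threshold units of both signs. Take the units $\pm\mathbf 1_{x\ge\theta}$, uniform inputs on $[0,1]$, and the target $f=\frac12\mathbf 1_{[0,t)}$ with $t=1/(2n)$. Suppose that the zero unit has been chosen at all stages before stage $i\le n$. Choosing a threshold $\theta<1$ instead of the zero unit increases $\|R_i\|^2$ by at least

$$1-\theta-i\max(0,t-\theta)>0 .$$

Hence $f_n=0$, and the error is $1/\sqrt{8n}$.

## 5 Conclusions

The square root bound for incremental learning uses only the fact that the chosen unit is as good as a randomly sampled one. Both arguments in this paper use more of its optimality. In Section 3 the unit is compared with small rotations of itself, which limits the high frequencies of the residual. In Section 4 the new threshold replaces an end point of each interval containing it, which gives a bound at every scale that does not deteriorate with $n$. In these settings, fixing the output weights in advance is compatible with a faster rate than sampling.

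Several questions remain. We do not claim that the exponents of Section 3 are optimal, and the proofs there rely on a symmetric input distribution or kernel. We have not treated targets outside the convex hull. Finally, the results count units and assume that each stage is solved accurately. They do not show that a local method, such as the heuristic of [11], finds units of the required quality.
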